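\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sig}{\mathbf{\Sigma}}

\title{Rerandomization Out of Sample: Minimax Balance for an Outcome Sampled Like the Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Rerandomization balances the measured covariates, but the precision of an experiment depends on the balance of the outcome. Ridge rerandomization bets that the outcome resembles the leading principal components of the covariates. We determine when such a bet pays off, for two groups of equal size, assuming that the $K$ standardized covariates and the standardized outcome are independent draws from one arbitrary distribution of vectors over the $N$ units. For any design, the expected variance reductions for the covariates and for the outcome are tied together by $S/K$, where $S$ is a spectral entropy of the assignment covariance matrix. Consider an acceptance probability $e^{-\ell}\le1/8$, with $K\ge\ell\log\ell$ and $N\ge3+\ell/\log2$. The minimax regret against the best acceptance rule that knows the distribution has order $\sqrt{\ell\log\ell/K}$, and the Euclidean endpoint of the ridge family attains this order. No Normal approximation is needed for this result. Under the Normal approximation, as $\ell$, $K/\ell$ and $N/K$ tend to infinity, the same rule is asymptotically minimax among all rules with that acceptance probability, with regret $(0.6005\ldots+o(1))\sqrt{\ell/K}$. We also find the exact limiting minimax variance when the benchmark is all designs of entropy at most $s\le N\log N$ and $K$ grows in proportion to $s$.
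\end{abstract}

\section{Introduction}

Random assignment makes the difference in mean outcomes unbiased for the average treatment effect, but any one assignment can leave the two groups dissimilar. Rerandomization \citep{MR} guards against this by discarding assignments until the covariate means are close. Its large-sample theory is well developed \citep{LDR,WL}. That theory shows that a fixed number of draws buys less balance per covariate as covariates are added.

\citet{BS} responded with ridge rerandomization, which spends the draws mainly on the leading principal components; see also \citet{ZYR}. They judge a criterion by its average variance reduction across the covariates. They also point out that its effect on the treatment effect estimator depends on regression coefficients that are unknown at the design stage. Later work has treated these coefficients as known \citep{Lu}, given them a prior \citep{Liu}, or taken the worst case. The closest result is that of \citet{SB}, who show that the Euclidean distance has a minimax property among quadratic criteria, in the Normal limit with a fixed number of covariates. Another line of work bounds the harm that balancing can do to an adversarial outcome \citep{Kallus,BCMS,HSSZ}.

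These results leave open a question behind ridge rerandomization. If a design balances many collinear covariates, should we expect it to balance one more variable of the same kind, and how many covariates does that take? We study this question by regarding the covariates and the outcome as independent draws from one population of variables. The population is unknown and unrestricted, and the two treatment groups have equal size. The average variance across covariates then becomes a training error, and the variance of the treatment effect estimator becomes the corresponding test error.

We obtain three main results. First, one inequality bounds the expected test error by the expected training error and a spectral entropy of the design, for every way of choosing a design. In the worst case over populations it is asymptotically exact, when the entropy and the number $K$ of covariates grow in proportion. Second, with acceptance probability $e^{-\ell}\le1/8$, at least $\ell\log\ell$ covariates and at least $3+\ell/\log2$ units, Euclidean rerandomization comes within order $\sqrt{\ell\log\ell/K}$ of the best rule that knows the population. No procedure has a better worst-case order. Third, under the Normal approximation used by \citet{BS}, Euclidean rerandomization attains the exact minimax constant among all acceptance rules when $1\ll\ell\ll K\ll N$. To our knowledge, these are the first results on how many covariates a rerandomized design needs.

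Our tools come from learning theory and matrix analysis. The first inequality is modeled on information-theoretic generalization bounds \citep{Catoni,RZ}. Applied directly to the squared imbalance, which can be of order $N$, those bounds deteriorate with the number of units. We avoid this by using the matrix entropy that \citet{WK} used for online variance minimization, and by relating that entropy to the acceptance probability.

Section \ref{s:notation} sets up notation, and Section \ref{s:review} recalls ridge rerandomization. Section \ref{s:main} contains the main results, including a version for repeated measurements that needs no sampling assumption. Section \ref{s:example} works out the case of equicorrelated covariates. Section \ref{s:discussion} discusses limitations, and the Appendix contains the proofs.

\section{Notation}\label{s:notation}

There are $N\ge4$ units, with $N$ even, and half of them are treated. We code an assignment by $z\in\{-1,1\}^N$ with $\mathbf 1^\top z=0$, where $z_i=1$ indicates treatment. A \emph{design} is a distribution $\mu$ on such vectors under which $z$ and $-z$ are equally likely. Complete randomization is the uniform design $\pi$.

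Let $\HH=\{v\in\mathbb R^N:\mathbf 1^\top v=0\}$, let $\omega=N/(N-1)$, and let $\zeta=z/\sqrt\omega$. We summarize a design by
\[
B(\mu)=\E_\mu[\zeta\zeta^\top].
\]
This is viewed as an operator on $\HH$, whose identity is $I$. Thus $B(\pi)=I$, and $\tr B(\mu)=N-1$ for every design. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $A_+$ for the positive part of a symmetric operator. Logarithms are natural unless a base is shown, and $0\log0=0$.

A \emph{variable} is a unit vector in $\HH$, that is, a centered and rescaled column of $N$ measurements. The covariates are variables $x_1,\dots,x_K$, and $K$ may exceed $N$. Their vector of mean differences is $\bar{\mathbf x}_T-\bar{\mathbf x}_C$, with entries $2x_k^\top z/N$. Its covariance matrix under $\pi$ is $\Sig$. Every diagonal entry of $\Sig$ equals $4\omega/N^2$.

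Finally, for $a,b,\sigma\ge0$ define
\begin{equation}\label{e:r}
\psi(a,b)=a\log\frac ab-a+b,\qquad r(a,\sigma)=\inf_{\eta>0}\frac{\eta a+\sigma}{1-e^{-\eta}}.
\end{equation}
The function $r$ is nondecreasing in both arguments. For $b\ge a$ we have $\psi(a,b)=\sup_{\eta>0}\{(1-e^{-\eta})b-\eta a\}$, so $r(a,\sigma)$ is the unique $b\ge a$ with $\psi(a,b)=\sigma$. Since $\psi(a,b)\ge(b-a)^2/(2b)$ for $b>a$,
\begin{equation}\label{e:rbound}
r(a,\sigma)\le a+\sqrt{2a\sigma}+2\sigma.
\end{equation}

\section{Review of Ridge Rerandomization}\label{s:review}

Unit $i$ has potential outcomes $Y_i(1)$ and $Y_i(0)$. Let $\tau$ be the average of $Y_i(1)-Y_i(0)$, and let $\hat\tau$ be the difference in observed group means. With $m_i=\{Y_i(1)+Y_i(0)\}/2$, we have $\hat\tau-\tau=2m^\top z/N$, so $\hat\tau$ is unbiased under every design. Suppose that $m$ is not constant, and let $y$ be the variable obtained by centering and rescaling it. We call $y$ the \emph{outcome}. Whether or not the effect is additive,
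\begin{equation}\label{e:relvar}
\frac{\operatorname{Var}_\mu(\hat\tau)}{\operatorname{Var}_\pi(\hat\tau)}=y^\top B(\mu)y.
\end{equation}

Fix an acceptance probability $p_a\in(0,1)$, and write $\ell=\log(1/p_a)$ throughout. The designs that can be produced by accepting a draw from $\pi$ with overall probability at least $p_a$ form the convex set
\[
\D(p_a)=\{\mu:\ \mu(z)\le\pi(z)/p_a\text{ for all }z\}.
\]
This set places no restriction on the form of the balance criterion. It also contains every symmetric rule that selects one of at most $1/p_a$ draws.

Ridge rerandomization \citep{BS} accepts the fraction $p_a$ of assignments with the smallest values of
\[
M_\lambda=(\bar{\mathbf x}_T-\bar{\mathbf x}_C)^\top(\Sig+\lambda\mathbf I_K)^{-1}(\bar{\mathbf x}_T-\bar{\mathbf x}_C).
\]
Ties at the threshold are accepted at random so that the fraction is exact. The resulting design $\mu_\lambda$ minimizes $\E_\mu M_\lambda$ over $\D(p_a)$. The choice $\lambda=0$, with a generalized inverse if necessary, is the Mahalanobis scheme of \citet{MR}. We write $\mu_\infty$ for \emph{Euclidean rerandomization}, which uses $\|\bar{\mathbf x}_T-\bar{\mathbf x}_C\|^2$.

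To compare values of $\lambda$, Branson and Shao use the relative variance of the covariate mean differences, averaged over covariates. In our notation this is
\[
\hat R(\mu)=\frac1K\sum_{k=1}^Kx_k^\top B(\mu)x_k=\tr\{\hat CB(\mu)\},\qquad \hat C=\frac1K\sum_{k=1}^Kx_kx_k^\top.
\]
It is known before the experiment, whereas \eqref{e:relvar} is not. Some link between $y$ and the covariates is needed before one can say anything about the other.

\section{Rerandomization Out of Sample}\label{s:main}

We use the following link.

\begin{assumption}\label{a:iid}
The vectors $x_1,\dots,x_K,y$ are independent draws from a distribution $P$ on the unit sphere of $\HH$.
\end{assumption}

It is the columns of the data that are sampled here, while the units stay fixed. Nothing is assumed about $P$, so the entries of a column can be dependent, discrete, or dominated by a few units. Two independent columns can be highly correlated across units: with $C=\E[yy^\top]$, their mean squared correlation is $\|C\|_F^2$. Thus collinearity means that $C$ has large eigenvalues. By de Finetti's theorem, Assumption \ref{a:iid} holds conditionally whenever the variables are part of an infinite exchangeable sequence.

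The assumption is most natural when the covariates are earlier measurements of the outcome or items from a common battery. Treating observed variables as a random selection from a larger collection is an idea of \citet{AET} for observational studies. \citet{AZ} design experiments from earlier outcomes under a factor model.

A \emph{procedure} $\hat\mu$ maps the covariates to a design. Under Assumption \ref{a:iid}, the mean of \eqref{e:relvar} is $\E R(\hat\mu)$, where
\[
R(\mu)=\tr\{CB(\mu)\}.
\]
Our benchmark is the best rerandomization available to someone who knows $P$. Define its relative variance and the \emph{regret} of a procedure by
\[
R^*=\min_{\mu\in\D(p_a)}R(\mu),\qquad \Reg(\hat\mu,P)=\E R(\hat\mu)-R^*.
\]

The same quantities govern outcomes that are built from many variables. Suppose that $m=\sum_{k\le K'}\beta_kx_k$ for $K'\ge K$ independent draws from $P$, of which the first $K$ are observed. Suppose also that the coefficients are independent of the variables and uncorrelated, with mean zero and equal variances. Then the expected variance of $\hat\tau$, divided by its value under $\pi$, is $\{K\,\E\hat R(\hat\mu)+(K'-K)\,\E R(\hat\mu)\}/K'$. Euclidean rerandomization minimizes the first term over $\D(p_a)$, so our upper bounds on its regret apply to these outcomes too.

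\subsection{Properties of Designs Fitted to Covariates}

Define the \emph{spectral entropy} of a design, relative to complete randomization, by
\[
S(\mu)=\tr(B\log B-B+I)=\tr(B\log B),\qquad B=B(\mu).
\]
It is zero under complete randomization. Its largest value is $(N-1)\log(N-1)$, attained by a design that uses a single split of the units. The next theorem shows that this number controls overfitting to the covariates, however the design was chosen.

\begin{theorem}[Balance generalizes]\label{t:gen}
Under Assumption \ref{a:iid}, every procedure $\hat\mu$ satisfies
\[
\psi\bigl(\E\hat R(\hat\mu),\,\E R(\hat\mu)\bigr)\le\frac{\E S(\hat\mu)}K.
\]
In particular, $\E R(\hat\mu)\le r\bigl(\E\hat R(\hat\mu),\,\E S(\hat\mu)/K\bigr)$.
\end{theorem}

The proof is in Section \ref{p:gen}. To apply the theorem to rerandomization, we need to know how far an acceptance rule can move the spectrum of $B$.

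\begin{lemma}[Spectral entropy of rerandomization]\label{l:entropy}
If $\mu\in\D(p_a)$ and $b_1,\dots,b_{N-1}$ are the eigenvalues of $B(\mu)$, then
\[
\sum_j\min\{(b_j-1)^2,|b_j-1|\}\le512\,\ell
\qquad\text{and}\qquad
S(\mu)\le s_a:=512\,\ell\log(3+512\,\ell).
\]
\end{lemma}

The proof is in Section \ref{p:entropy}. The first bound is a spectral relative of the level-two inequality of \citet{Tal}, and it rests on a Hanson--Wright inequality for balanced assignments; compare \citet{Ada}. We have not tried to optimize the constant. Neither bound involves $N$, $K$, or the covariates.

\subsection{Guidelines for Choosing $\lambda$ and $p_a$}

Combining these results gives a finite-sample guarantee for ridge rerandomization. At the Euclidean endpoint its order cannot be improved.

\begin{theorem}[Minimax rate]\label{t:rate}
Suppose that Assumption \ref{a:iid} holds.
\begin{enumerate}
\item[(i)] For every $P$, $K$, $p_a$ and $\lambda\in(0,\infty]$,
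\[
\E R(\mu_\lambda)\le r\Bigl(\Bigl(1+\frac{\tr\Sig}\lambda\Bigr)R^*,\ \frac{s_a}K\Bigr).
\]
In particular, $\Reg(\mu_\infty,P)\le\sqrt{2R^*s_a/K}+2s_a/K$.
\item[(ii)] There are absolute constants $c_1,c_2>0$ such that, if $p_a\le1/8$, $N\ge3+\log_2(1/p_a)$ and $K\ge\ell\log\ell$, then
\[
c_1\sqrt{\frac{\ell\log\ell}K}\le\inf_{\hat\mu}\sup_P\Reg(\hat\mu,P)\le\sup_P\Reg(\mu_\infty,P)\le c_2\sqrt{\frac{\ell\log\ell}K}.
\]
The infimum is over all procedures, whatever their acceptance probability.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{p:rate}. The theorem gives the acceptance probability a statistical price in addition to its computational one. In the worst case, it takes on the order of $\ell\log\ell$ covariates to make good use of $e^\ell$ draws. The guarantee improves as covariates are added, and this continues when $K$ exceeds $N$.

The factor $\log\ell$ comes from the discreteness of assignments. Our lower bound uses variables that are constant outside a group of about $\ell$ units. There, lowering the variance in most directions forces it up in another, and the experimenter has to learn which direction to sacrifice. Under the Normal approximation no such sacrifice is needed.

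By the \emph{Normal model} we mean that $\pi$ is replaced by the standard Normal distribution for $\zeta$ on $\HH$. Then $\bar{\mathbf x}_T-\bar{\mathbf x}_C\sim\mathcal N(0,\Sig)$, as assumed by \citet{BS}. The set $\D(p_a)$ consists of the symmetric distributions with density at most $1/p_a$ with respect to $\pi$. The definitions of $B$, $R$, $R^*$ and $\mu_\lambda$ are unchanged. In this model we can identify the minimax regret, including its constant.

\begin{theorem}[Exact minimaxity in the Normal model]\label{t:normal}
In the Normal model under Assumption \ref{a:iid}, $\Reg(\mu_\infty,P)\le2\sqrt{\ell/K}$ for every $P$, $K$ and $p_a$. Let $\varphi=(1+\sqrt5)/2$. If $\ell\to\infty$, $K/\ell\to\infty$ and $N/K\to\infty$, then both
\[
\sup_P\Reg(\mu_\infty,P)\qquad\text{and}\qquad\inf_{\hat\mu}\sup_P\Reg(\hat\mu,P)
\]
are equal to $\{2\varphi^{-5/2}+o(1)\}\sqrt{\ell/K}$. Here the infimum is over all procedures with values in $\D(p_a)$.
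\end{theorem}

The proof is in Section \ref{p:normal}. The competitors include every data-driven choice of $\lambda$, every truncation of the principal components, and every criterion that is not quadratic. In this regime none of them improves on the worst-case regret of $\lambda=\infty$ to first order.

\subsection{Connections to Other Designs}

Theorem \ref{t:gen} is not limited to rerandomization. If $\hat\mu$ minimizes $\hat R$ over a fixed class, then $\E\hat R(\hat\mu)\le\E\hat R(\mu)=R(\mu)$ for every $\mu$ in that class. This proves the following.

\begin{corollary}[Minimizing Euclidean imbalance]\label{c:erm}
Let $\D$ be a fixed closed set of designs on which $S\le s$, and let $\hat\mu$ minimize $\hat R$ over $\D$. Under Assumption \ref{a:iid}, $\E R(\hat\mu)\le r(\min_{\mu\in\D}R(\mu),\,s/K)$.
\end{corollary}

For example, treat a random half of each of $d$ strata with even sizes $n_1,\dots,n_d$. The nonzero eigenvalues of $B$ are $n_h/\{(n_h-1)\omega\}$, with multiplicity $n_h-1$. Hence $S\le\sum_hn_h\log\{n_h/(n_h-1)\}\le2d\log2$. So $K\gg d$ covariates suffice to nearly match the best stratification into $d$ such strata, whatever the value of $N$. Taking $d=N/2$ shows that $K\gg N$ covariates suffice to nearly match the best pairing.

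The next theorem shows that the whole curve in Corollary \ref{c:erm} is exact, wherever it improves on complete randomization.

\begin{theorem}[Exact minimax variance]\label{t:curve}
Fix $R_0\in[0,1)$ and $\sigma\in(0,\infty)$. Let $\mathcal P$ be the set of distributions $P$ for which some design has $S(\mu)\le s$ and $R(\mu)\le R_0$. Under Assumption \ref{a:iid}, if $s\to\infty$, $s\le N\log N$ and $s/K\to\sigma$, then
\[
\inf_{\hat\mu}\sup_{P\in\mathcal P}\E R(\hat\mu)\longrightarrow\min\{1,\,r(R_0,\sigma)\},
\]
where the infimum is over all procedures. The limit is attained by minimizing $\hat R$ over $\{S\le s\}$ if $r(R_0,\sigma)<1$, and by complete randomization otherwise.
\end{theorem}

The proof is in Section \ref{p:curve}. The function $r$ also describes optimal prediction with expert advice \citep{FS,Vovk}, and our lower bound embeds a problem of that kind among balanced assignments.

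The choice $s=N\log N$ allows every design. Suppose that some assignment balances every variable in the population exactly, so that $R_0=0$, and let $K\sim cN\log N$. If $c\le1$, no procedure improves on complete randomization in the worst case, in the limit. If $c>1$, the minimax relative variance tends to $1/c$, and choosing the split with the smallest Euclidean imbalance attains it.

With few covariates, such a deterministic choice is unsafe. Take any procedure that always selects a single split, and let $\pm z_0$ be its choice when all covariates equal a fixed variable $v$. Let $P$ put mass $1/(K+1)$ on $z_0/\sqrt N$ and the rest on $v$. All covariates equal $v$ with probability at least $1/e$, so $\E R(\hat\mu)\ge(N-1)/\{e(K+1)\}$.

\subsection{Designing an Experiment Without the Sampling Assumption}

Repeated measurements of an outcome often drift, which violates Assumption \ref{a:iid}. A similar guarantee survives if the date of the experiment is random, as in \citet{BISW}. Let $x_1,\dots,x_T$ be the standardized untreated outcomes in $T$ periods, regarded as fixed. The experiment takes place in a uniformly chosen period $t$, the effect is additive, and the earlier periods serve as covariates. Then $y=x_t$.

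\begin{theorem}[Arbitrary sequences of outcomes]\label{t:online}
Let $\D$ be a closed convex set of designs that contains $\pi$ and on which $S\le s$. For $\eta>0$, let $\mu^{(t)}$ minimize $\eta\sum_{k<t}x_k^\top B(\mu)x_k+S(\mu)$ over $\D$. For any variables $x_1,\dots,x_T$,
\[
\frac1T\sum_{t=1}^Tx_t^\top B(\mu^{(t)})x_t\le\frac{\eta R^\circ+s/T}{1-e^{-\eta}},\qquad R^\circ=\min_{\mu\in\D}\frac1T\sum_{t=1}^Tx_t^\top B(\mu)x_t.
\]
If $0<s\le T$ and $\eta=\sqrt{s/T}$, the bound is at most $R^\circ+3\sqrt{s/T}$.
\end{theorem}

The proof, in Section \ref{p:online}, is the argument of \citet{WK} applied to covariance matrices of designs. What we add is its combination with Lemma \ref{l:entropy}, which permits $\D=\D(p_a)$ and $s=s_a$. For $T\ge s_a$, a rerandomization based only on the past then comes within $3\sqrt{s_a/T}$ of the best fixed one in hindsight, for any number of units.

\section{An Illustration with Equicorrelated Covariates}\label{s:example}

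The simulations of \citet{BS} use covariates with a common correlation $\rho$. For such covariates we can calculate how large $\lambda$ must be. Let $f,e_1,\dots,e_{N-2}$ be an orthonormal basis of $\HH$. Let $P$ be the law of $\sqrt\rho\,f\pm\sqrt{1-\rho}\,e_J$, with a uniform sign and index. As $N\to\infty$ with $K$ fixed, all correlations among the covariates equal $\rho$ with probability tending to one. Write $v=\E[Z^2\mid Z^2\le q]$, where $Z$ is standard Normal and $\PP(Z^2\le q)=p_a$.

\begin{proposition}[The scale of the ridge parameter]\label{pr:equi}
In the Normal model with this $P$, fix $\rho,p_a\in(0,1)$ and set $\lambda=u_K\Sig_{11}$ with $u_K\in[0,\infty]$. Then $R^*\to1-\rho(1-v)$ as $N\to\infty$, and
\[
\lim_{K\to\infty}\lim_{N\to\infty}\E R(\mu_\lambda)=
\begin{cases}1&\text{if }u_K/\sqrt K\to0,\\ 1-\rho(1-v)&\text{if }u_K/\sqrt K\to\infty.\end{cases}
\]
\end{proposition}

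The proof is in Section \ref{p:equi}. For $p_a=0.1$ we have $v\approx0.005$, so a large $\lambda$ removes almost all of the variance due to the common factor. The Mahalanobis distance removes none of it in the limit, and neither does any fixed value of $u_K$. The values selected in the simulations of \citet{BS} correspond to $u_K$ of about $1/4$ or $1/2$. Those simulations have $N=100$ and $K\le90$, so the limit does not describe them exactly. It does suggest that much larger values of $\lambda$ deserve consideration.

\section{Discussion and Conclusion}\label{s:discussion}

Collinearity is usually presented as an obstacle to rerandomization. When the outcome is sampled like the covariates, it is also evidence about where the outcome will lie. We have shown how much of that evidence a design needs. The amount is governed by the spectral entropy, which is at most of order $\ell\log\ell$ for acceptance probability $e^{-\ell}\le1/8$. Euclidean rerandomization uses the evidence at the best possible worst-case rate under the conditions of Theorem \ref{t:rate}, and with the best constant under those of Theorem \ref{t:normal}.

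There are several limitations. Assumption \ref{a:iid} is not plausible for every set of covariates, and the guarantees are averages over the sampled variables. The constant in Lemma \ref{l:entropy} is too large for numerical use, so in practice one would apply Theorem \ref{t:gen} with the entropy of the actual design. We do not claim that the minimizations in Theorems \ref{t:curve} and \ref{t:online} can be done efficiently. Finally, a minimax rule need not be best for a particular population. Finding the best criterion for each population when $\ell$ is comparable to $K$ remains open.

\section{Appendix}

\subsection{Proof of Theorem \ref{t:gen}}\label{p:gen}

For symmetric $A$ and positive semidefinite $B$,
\begin{equation}\label{e:fenchel}
\tr(AB)\le\tr(B\log B-B)+\tr e^A.
\end{equation}
To see this, apply $ab\le b\log b-b+e^a$ to each pair of eigenvalues. Then sum with the squared inner products of the corresponding eigenvectors as weights; these weights form a doubly stochastic matrix.

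We also use a consequence of Lieb's concavity theorem \citep[Corollary 3.3]{Tropp}: if $F$ is a fixed symmetric matrix and $X$ is a bounded random symmetric matrix, then $\E\tr e^{F+X}\le\tr\exp(F+\log\E e^X)$.

Fix $\theta\in\mathbb R$ and let $A=K\{\theta\hat C-(e^\theta-1)C\}$. Since $x_kx_k^\top$ is a projection, $\E\exp(\theta x_kx_k^\top)=I+(e^\theta-1)C$. Applying the cited inequality to one covariate at a time gives
\[
\E\tr e^A\le\tr\exp\bigl[K\log\{I+(e^\theta-1)C\}-K(e^\theta-1)C\bigr]\le\tr I,
\]
because $\log(1+u)\le u$. Now take $B=B(\hat\mu)$ in \eqref{e:fenchel} and take expectations:
\[
K\bigl\{\theta\,\E\hat R(\hat\mu)-(e^\theta-1)\,\E R(\hat\mu)\bigr\}\le\E S(\hat\mu).
\]
Maximizing over $\theta$ gives the first claim. Taking $\theta=-\eta$ and using \eqref{e:r} gives the second. \qed

\subsection{Proof of Lemma \ref{l:entropy}}\label{p:entropy}

Let $A$ be a symmetric operator on $\HH$, extended to $\mathbb R^N$ by $A\mathbf 1=0$. Let $\xi$ be uniform on $\{-1,1\}^N$, and put $Q_A=\xi^\top A\xi-\tr A$.

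We first bound $\E e^{Q_A}$ by decoupling, as in \citet{RV}. For a uniformly random subset $U$ of the units, $Q_A=4\E_U[\xi_U^\top A_{U,U^c}\xi_{U^c}]$. For fixed $U$, the inequality $\cosh u\le e^{u^2/2}$ lets us replace both sign vectors by standard Normal vectors in an upper bound for the exponential moment. Hence
\[
\E\exp(4\xi_U^\top A_{U,U^c}\xi_{U^c})\le\prod_i(1-16\sigma_i^2)^{-1/2},
\]
where the $\sigma_i$ are the singular values of $A_{U,U^c}$. They satisfy $\sigma_i\le\|A\|$ and $\sum_i\sigma_i^2\le\|A\|_F^2/2$. By Jensen's inequality,
\begin{equation}\label{e:cube}
\log\E e^{Q_A}\le8\|A\|_F^2\qquad\text{if }\|A\|\le1/6.
\end{equation}

Next we transfer \eqref{e:cube} to $\pi$. Let $D=\mathbf 1^\top\xi$, and form $z$ by reversing $|D|/2$ uniformly chosen coordinates of $\xi$ that carry the majority sign. The joint law of $(\xi,z)$ is invariant under permutations and under a common change of sign. Therefore $z\sim\pi$, the variable $|D|$ is independent of $z$, and there are constants $b,c$ such that
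\[
\E[\xi\xi^\top\mid z]=(1-b-c)\mathbf I_N+c\,\mathbf 1\mathbf 1^\top+b\,zz^\top.
\]
Evaluating this quadratic form at $\mathbf 1$ gives $c=b/(N-1)$. Evaluating it at $z$, with $\xi^\top z=N-|D|$, gives
\[
b=\frac{N-2\E|D|}{N-1-(N-1)^{-1}}\ge\frac14,
\]
because $\E|D|/N=2^{-N}\binom N{N/2}\le3/8$ for $N\ge4$. It follows that $\E[Q_A\mid z]=b\omega(\zeta^\top A\zeta-\tr A)$. Apply \eqref{e:cube} to $A/(b\omega)$ and use Jensen's inequality conditionally on $z$:
\[
\log\E_\pi\exp(\zeta^\top A\zeta-\tr A)\le128\|A\|_F^2\qquad\text{if }\|A\|\le1/24.
\]

For $\mu\le\pi/p_a$, one more use of Jensen's inequality gives $\tr\{A(B(\mu)-I)\}\le\ell+128\|A\|_F^2$. Let $V$ be the sum in the lemma. Choose $A$ to have the eigenvectors of $B(\mu)$ and the eigenvalues $\min\{b_j-1,1\}/256$. Then $V/256\le\ell+V/512$, so $V\le512\ell$. In particular, every $b_j$ is at most $2+512\ell$. Finally, $b_j\log b_j-b_j+1$ is at most $(b_j-1)^2$ when $b_j\le2$, and at most $(b_j-1)\log b_j$ when $b_j>2$. Summing gives the bound on $S(\mu)$. \qed

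\subsection{Proof of Theorem \ref{t:rate}}\label{p:rate}

\emph{Upper bounds.} We have
\[
\lambda M_\lambda\le\|\bar{\mathbf x}_T-\bar{\mathbf x}_C\|^2\le(\lambda+\tr\Sig)M_\lambda,
\]
and the middle term has mean $\hat R(\mu)\tr\Sig$ under $\mu$. Since $\mu_\lambda$ minimizes $\E_\mu M_\lambda$, it follows that $\hat R(\mu_\lambda)\le(1+\tr\Sig/\lambda)\hat R(\mu)$ for all $\mu\in\D(p_a)$. This also holds for $\lambda=\infty$. The trace of $\Sig$ is not random, so $\E\hat R(\mu_\lambda)\le(1+\tr\Sig/\lambda)R^*$. Theorem \ref{t:gen}, Lemma \ref{l:entropy} and \eqref{e:rbound} now give (i). The upper bound in (ii) follows because $R^*\le R(\pi)=1$, and because $s_a$ is at most a constant times $\ell\log\ell$ when $\ell\ge\log8$.

\emph{A family of populations.} Suppose that $4\le n\le N-2$ and that a Hadamard matrix of order $n$ exists. Normalize it so that its rows are $h_0=\mathbf 1_n,h_1,\dots,h_{n-1}$, and pad each row with zeros to length $N$. Let $v_j=h_j/\sqrt n$ for $j\ge1$, and let $v_0$ be the normalized projection of $h_0$ on $\HH$. For an assignment $z$, put $w_j(z)=(h_j^\top z)^2/n^2$. Then
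\[
\sum_{j=0}^{n-1}w_j(z)=1\qquad\text{and}\qquad(v_j^\top z)^2\ge n\,w_j(z)\quad(0\le j\le n-1).
\]

Fix $0\le a<b<1$. Let $P_0$ put mass $b/n$ on each of $v_1,\dots,v_{n-1}$ and the remaining mass $q$ on $v_0$. Note that $q\ge\max\{1-b,b/n\}$. For $j\ge1$, obtain $P_j$ from $P_0$ by moving mass $(b-a)/n$ from $v_j$ to $v_0$. Under $P_j$, every design satisfies
\[
\omega R(\mu)\ge b-(b-a)\E_\mu w_j(z).
\]
Let $J$ be uniform on $\{1,\dots,n-1\}$, and draw the covariates from $P_J$. Any procedure defines a guess $\hat J$, which equals $j$ with probability $\E_{\hat\mu}w_j(z)$ given the covariates. Averaging over $J$ gives
\begin{equation}\label{e:guess}
\omega\,\E R(\hat\mu)\ge b-(b-a)\PP(\hat J=J).
\end{equation}

Let $\nu_j$ be uniform on the assignments whose first $n$ coordinates agree with $h_j$ or with $-h_j$. Write $n'=N-n$. These assignments have $\pi$-probability $2\binom{n'}{n'/2}/\binom N{N/2}\ge2^{1-n}$, since $2^{-k}\binom k{k/2}$ decreases in even $k$. The nonzero eigenvalues of $B(\nu_j)$ are $n/\omega$, once, and $n'/\{(n'-1)\omega\}$, with multiplicity $n'-1$. Hence
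\begin{equation}\label{e:oracle}
\nu_j\in\D(2^{1-n}),\qquad S(\nu_j)\le n\log n+2,\qquad R(\nu_j)=a/\omega\ \text{ under }P_j.
\end{equation}

\emph{Lower bound.} Let $n$ be the largest power of two with $2^{1-n}\ge p_a$. The hypotheses give $4\le n\le N-2$ and $n\ge\ell/2$. Take $b=1/2$ and $a=(1-\delta)/2$, where
\[
\delta^2=\min\Bigl\{1,\frac{n\log(n-1)}{10K}\Bigr\}.
\]
The Kullback--Leibler divergence of $P_j$ from $P_0$ is at most the chi-squared divergence, which is $\{\delta/(2n)\}^2(2n+1/q)\le\delta^2/n$. Fano's inequality gives
\[
\PP(\hat J=J)\le\frac{K\delta^2/n+\log2}{\log(n-1)}\le\frac1{10}+\frac{\log2}{\log3}<\frac34.
\]
By \eqref{e:guess} and \eqref{e:oracle}, the regret averaged over $J$ is at least $\delta/(8\omega)\ge\delta/10$. Since $K\ge\ell\log\ell$, this is at least $c_1\sqrt{\ell\log\ell/K}$ for an absolute constant $c_1>0$. \qed

\subsection{Proof of Theorem \ref{t:normal}}\label{p:normal}

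\emph{Step 1: the finite-sample bound.} Let $J(B)=\tr(B-I-\log B)/2$. A Normal distribution maximizes entropy for a given covariance matrix, so $J(B(\mu))$ is at most the Kullback--Leibler divergence of $\mu$ from $\pi$. Also $b-1-\log b\ge(1-b)^2/2$ for $0<b\le1$. Thus every $\mu\in\D(p_a)$ satisfies
\begin{equation}\label{e:frob}
J(B(\mu))\le\ell\qquad\text{and}\qquad\|(I-B(\mu))_+\|_F\le2\sqrt\ell.
\end{equation}

For nonzero $A\succeq0$, let $B_A$ be the matrix of the design that accepts the fraction $p_a$ of draws with the smallest $\zeta^\top A\zeta$. This design minimizes $\tr\{AB(\mu)\}$ over $\D(p_a)$, and it does not change when $A$ is rescaled. In an eigenbasis of $A$, the matrix $B_A$ is diagonal by symmetry. The probability of acceptance given one coordinate is nonincreasing in the square of that coordinate. Hence $B_A\preceq I$.

Write $\hat B=B_{\hat C}=B(\mu_\infty)$, $B^*=B_C$, $\Delta=\hat C-C$ and $\varepsilon=\sqrt{\ell/K}$. Then $\E\Delta=0$ and $\E\Delta^2\preceq C/K$, so $\E\|\Delta\|_F^2\le1/K$. The regret is the mean of $\mathcal T=\tr\{C(\hat B-B^*)\}$. Since $\tr\{\hat C(\hat B-B^*)\}\le0$,
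\begin{equation}\label{e:basic}
0\le\mathcal T\le\tr\{\Delta(B^*-\hat B)\}\le\|\Delta\|_F\|\hat B-B^*\|_F\le4\sqrt\ell\,\|\Delta\|_F.
\end{equation}
Because $B^*$ is not random, $\E\mathcal T\le\E\tr\{\Delta(I-\hat B)\}\le2\varepsilon$.

\emph{Step 2: comparison with a Normal design.} For $A\succeq0$ define
\[
G_A=(I+A)^{-1},\qquad\Lambda(A)=J(G_A)=\tr g(A),\qquad g(u)=\frac12\Bigl\{\log(1+u)-\frac u{1+u}\Bigr\}.
\]
On $[0,\infty)$ we have $g'(u)=u/\{2(1+u)^2\}\in[0,1/8]$ and $g''\le1/2$. The ratio $g(u)/u^2$ decreases from $1/4$, because $g'(u)/u$ decreases from $1/2$. As in Step 1, $\|I-G_A\|_F^2\le4\Lambda(A)$.

The convex function $B\mapsto J(B)+\tr(AB)/2$ is minimized at $G_A$. Its second derivative in a symmetric direction $F$ is $\tr(B^{-1}FB^{-1}F)/2$, which is at least $\|F\|_F^2/2$ when $B\preceq I$. Therefore
\begin{equation}\label{e:convex}
\tfrac14\|B-G_A\|_F^2\le\tfrac12\tr\{A(B-G_A)\}+\ell-\Lambda(A)\qquad\text{if }B\preceq I\text{ and }J(B)\le\ell.
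\end{equation}

Let $\ell'=\ell-\sqrt{2\ell}-\log2$. We claim that
\begin{equation}\label{e:hard}
\tfrac12\tr\{A(B_A-G_A)\}\le\sqrt{2\ell}\qquad\text{if }0<\Lambda(A)\le\ell'.
\end{equation}
Under $\mathcal N(0,G_A)$, the variable $U=\{\zeta^\top A\zeta-\tr(AG_A)\}/2$ has mean zero and variance $\|I-G_A\|_F^2/2\le2\ell$. The density of this distribution with respect to $\pi$ is $e^{\Lambda(A)-U}$. By Cantelli's inequality, the event $U\ge-\sqrt{2\ell}$ has probability at least $1/2$. Conditioning on it gives a design with density at most $2e^{\ell'+\sqrt{2\ell}}=1/p_a$. Under that design the mean of $U$ is at most $2\E U_+=\E|U|\le\sqrt{2\ell}$. The optimality of $B_A$ gives \eqref{e:hard}.

\emph{Step 3: the asymptotic upper bound.} Consider any sequence of distributions $P$. Let $\ell_1=\ell-\ell^{3/4}$, which eventually lies in $(0,\ell')$. Define $t>0$, $\ell_0$ and $G$ by
\[
\Lambda(tC)+\frac{t^2}{4K}=\ell_1,\qquad\ell_0=\Lambda(tC),\qquad G=G_{tC}.
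\]
Then $t\le2\sqrt{\ell K}$. By passing to a subsequence we may assume that $t/\sqrt{\ell K}$ converges.

Suppose first that the limit is zero. Then $\ell-\ell_0=o(\ell)$. Applying \eqref{e:convex} and \eqref{e:hard} with $A=tC$ gives
\[
\tfrac14\|B^*-G\|_F^2\le\sqrt{2\ell}+\ell-\ell_0,\qquad
\tfrac14\|\hat B-G\|_F^2\le\tfrac12t\mathcal T+\sqrt{2\ell}+\ell-\ell_0.
\]
Since $t\,\E\mathcal T\le2t\varepsilon=o(\ell)$, we get $\E\|\hat B-B^*\|_F^2=o(\ell)$. Then \eqref{e:basic} and the Cauchy--Schwarz inequality give $\E\mathcal T=o(\varepsilon)$.

Suppose from now on that the limit is positive. The function $g(u)-u^2/4$ is concave, so $\Lambda(A)-\|A\|_F^2/4$ is concave in $A\succeq0$. Hence
\[
\E\Lambda(t\hat C)\le\Lambda(tC)+t^2\,\E\|\Delta\|_F^2/4\le\ell_1.
\]
Replacing one covariate changes $\Lambda(t\hat C)$ by at most $t/(8K)$, because $0\le g'\le1/8$. By the Efron--Stein inequality its variance is at most $t^2/(64K)\le\ell/16$. Thus the event $\mathcal E=\{\Lambda(t\hat C)\le\ell'\}$ has probability tending to one. By \eqref{e:basic}, its complement contributes $o(\varepsilon)$ to $\E\mathcal T$.

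On $\mathcal E$, choose $\hat t\ge t$ with $\Lambda(\hat t\hat C)=\ell'$, and put $\hat G=G_{\hat t\hat C}$. Then $\hat G\preceq G_{t\hat C}$. By \eqref{e:hard} and \eqref{e:convex},
\[
\tr\{\hat C(\hat B-\hat G)\}\le2\sqrt{2\ell}/t=O(K^{-1/2}),\qquad\|\hat B-\hat G\|_F=O(\ell^{1/4}),
\]
with nonrandom constants. Consequently, on $\mathcal E$,
\[
\tr(C\hat B)\le\tr(CG_{t\hat C})+O(K^{-1/2})+O(\ell^{1/4})\|\Delta\|_F.
\]
The resolvent identity gives
\[
G_{t\hat C}=G-tG\Delta G+t^2G\Delta G_{t\hat C}\Delta G\preceq G-tG\Delta G+t^2G\Delta^2G.
\]
Since $\|tGCG\|\le1/4$, we have $\E|\tr(tGCG\Delta)|\le1/(4\sqrt K)$. Also $t^2\,\E\tr(GCG\Delta^2)\le\|I-G\|_F^2/K\le4\ell/K$. All of these errors are $o(\varepsilon)$, so
\begin{equation}\label{e:learner}
\E\bigl[\{\tr(C\hat B)-\tr(CG)\}_+\mathbf 1_{\mathcal E}\bigr]=o(\varepsilon).
\end{equation}

It remains to compare $\tr(CG)$ with $R^*$. For $u\ge\ell_0$ define $t_u$ by $\Lambda(t_uC)=u$. Applying \eqref{e:convex} with $A=t_\ell C$ and $B=B^*$ shows that $R^*\ge\tr(CG_{t_\ell C})$. Differentiation in the eigenbasis of $C$ shows that $\tr(CG_{t_uC})$ has derivative $-2/t_u$ in $u$. Because $g(u)/u^2$ decreases, $t_u\ge t\sqrt{u/\ell_0}$. Therefore
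\[
\tr(CG)-R^*\le\int_{\ell_0}^\ell\frac{2\,du}{t_u}\le\frac{4\sqrt{\ell_0}(\sqrt\ell-\sqrt{\ell_0})}t\le\frac{4\sqrt{\ell_0}(\sqrt{\ell_1}-\sqrt{\ell_0})}t+\frac{4\ell^{3/4}}t.
\]
The last term is $o(\varepsilon)$. With $c=\sqrt{\ell_0/\ell_1}\in(0,1)$ we have $t=2\sqrt{K\ell_1(1-c^2)}$, so the term before it equals
\[
2\sqrt{\ell_1/K}\;c\sqrt{\frac{1-c}{1+c}}.
\]
The function $c^2(1-c)/(1+c)$ is largest where $c^2+c=1$, that is, at $c=1/\varphi$, and its value there is $\varphi^{-5}$. Together with \eqref{e:learner}, this proves $\E\mathcal T\le\{2\varphi^{-5/2}+o(1)\}\varepsilon$.

\emph{Step 4: the lower bound.} Let $\theta=\varphi K$ and $\alpha=\theta/(N-1)$, so that $\alpha\to0$. Draw weights $(w_1,\dots,w_{N-1})$ from the Dirichlet distribution with all parameters equal to $\alpha$. Let $P$ put these weights on an orthonormal basis of $\HH$. The moments of the Dirichlet distribution give
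\begin{gather*}
\E\sum_jw_j^2=\frac{\alpha+1}{\theta+1},\qquad\E\sum_jw_j^3=\frac{(\alpha+1)(\alpha+2)}{(\theta+1)(\theta+2)},\\
\E\Bigl(\sum_jw_j^2\Bigr)^2=\frac{(\alpha+1)(\alpha+2)(\alpha+3)+(\theta-\alpha)(\alpha+1)^2}{(\theta+1)(\theta+2)(\theta+3)}.
\end{gather*}
Hence $\theta\|C\|_F^2\to1$ in probability and $\sum_jw_j^3=O_p(\theta^{-2})$.

The posterior mean of $C$ is $\bar C=(K\hat C+\alpha I)/(K+\theta)$. Since $1+\varphi=\varphi^2$,
\[
\E\|\bar C\|_F^2=\E\tr(\bar CC)=\frac{K\,\E\|C\|_F^2+\alpha}{K+\theta}=\frac{1+o(1)}{\varphi^2\theta}.
\]
By \eqref{e:frob}, any procedure with values in $\D(p_a)$ satisfies, on average over $P$,
\[
1-\E R(\hat\mu)=\E\tr\{\bar C(I-B(\hat\mu))\}\le\{2/\varphi+o(1)\}\sqrt{\ell/\theta}.
\]
For the benchmark, take $t=2\sqrt{\ell'}/\|C\|_F$, so that $\Lambda(tC)\le\ell'$. By \eqref{e:hard},
\begin{align*}
1-R^*&\ge\sum_j\frac{tw_j^2}{1+tw_j}-\frac{2\sqrt{2\ell}}t\\
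&\ge t\sum_jw_j^2-t^2\sum_jw_j^3-\frac{2\sqrt{2\ell}}t=\{2+o_p(1)\}\sqrt{\ell/\theta}.
\end{align*}
Since $1-R^*\ge0$, Fatou's lemma gives the same lower bound for its mean. The average regret is therefore at least
\[
\{2(1-1/\varphi)-o(1)\}\sqrt{\ell/\theta}=\{2\varphi^{-5/2}-o(1)\}\varepsilon.
\]
The supremum over $P$ is at least this average. \qed

\subsection{Proof of Theorem \ref{t:curve}}\label{p:curve}

The upper bound follows from Corollary \ref{c:erm}, the continuity of $r(R_0,\cdot)$, and $R(\pi)=1$.

For the lower bound we use the populations of Section \ref{p:rate}. Kronecker products give Hadamard matrices of every order $2^i12^j$. Ratios of consecutive such orders tend to one, because $\log12/\log2$ is irrational. Let $u\le N$ solve $u\log u=s$, and let $n$ be the largest such order with $n\le u-2$. Then $n\le N-2$, $n\log n+2\le s$, and $n\log n\sim s$. In particular, $K/n\sim(\log n)/\sigma$.

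Take $a=R_0$ and any $b$ with $R_0<b<\min\{1,r(R_0,\sigma)\}$. Then $\psi(a,b)<\sigma$. By \eqref{e:oracle}, each $P_j$ with $j\ge1$ belongs to $\mathcal P$.

Let $L_j$ be the likelihood ratio of $P_j$ to $P_0$ for the $K$ covariates. Under $P_j$, one covariate contributes to $\log L_j$ as follows. It contributes $\log(a/b)$ with probability $a/n$, it contributes $\log\{1+(b-a)/(nq)\}$ with probability $q+(b-a)/n$, and otherwise it contributes zero. Since $q\ge1-b$, the contribution has mean $\psi(a,b)/n+O(n^{-2})$ and second moment $O(1/n)$. By Chebyshev's inequality, $\log L_j/\log n\to\psi(a,b)/\sigma$ in probability under $P_j$. The law of $L_j$ under $P_j$ does not depend on $j$.

Choose $\gamma$ with $\psi(a,b)/\sigma<\gamma<1$, and write $\PP_j$ for probability when the covariates are drawn from $P_j$. Then
\[
\PP(\hat J=J)\le\frac1{n-1}\sum_{j=1}^{n-1}\bigl\{\PP_j(L_j>n^\gamma)+n^\gamma\PP_0(\hat J=j)\bigr\}\le o(1)+\frac{n^\gamma}{n-1},
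\]
uniformly over procedures. By \eqref{e:guess} and $\omega\to1$, the limit inferior of the minimax variance is at least $b$. Let $b$ increase to $\min\{1,r(R_0,\sigma)\}$. \qed

\subsection{Proof of Theorem \ref{t:online}}\label{p:online}

Let $\Phi_t$ be the minimum that defines $\mu^{(t)}$, for $1\le t\le T+1$, and write $B_t=B(\mu^{(t)})$. Then $\Phi_1=0$. Each $B_t$ is positive definite, since otherwise mixing with $\pi$ would lower the objective at an infinite rate. First-order optimality at $B_t$ gives
\[
\Phi_{t+1}\ge\Phi_t+\tr(B_{t+1}\log B_{t+1}-B_{t+1}\log B_t-B_{t+1}+B_t)+\eta\,x_t^\top B_{t+1}x_t.
\]
Apply \eqref{e:fenchel} with $A=\log B_t-\eta x_tx_t^\top$, and then the Golden--Thompson inequality $\tr e^{F+F'}\le\tr(e^Fe^{F'})$ for symmetric $F,F'$. This gives
\[
\Phi_{t+1}-\Phi_t\ge\tr B_t-\tr e^A\ge\tr B_t-\tr(B_te^{-\eta x_tx_t^\top})=(1-e^{-\eta})\,x_t^\top B_tx_t.
\]
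Sum over $t$ and use $\Phi_{T+1}\le\eta TR^\circ+s$. The last claim follows from $\eta/(1-e^{-\eta})\le1+\eta$, $\eta\le1$ and $R^\circ\le1$. \qed

\subsection{Proof of Proposition \ref{pr:equi}}\label{p:equi}

Here $C=\rho ff^\top+(1-\rho)(I-ff^\top)/(N-2)$. For a design in $\D(p_a)$ with $B\preceq I$, the bound \eqref{e:frob} gives
\[
1-R=\rho\,f^\top(I-B)f+O(\sqrt{\ell/N}).
\]
This applies to $\mu_\lambda$ and to the design that attains $R^*$. The smallest value of $f^\top Bf$ over $\D(p_a)$ is $v$, attained by accepting small values of $(f^\top\zeta)^2$. This proves the first claim.

With probability tending to one as $N\to\infty$, the covariates use distinct vectors $e_J$. Their correlation matrix then has eigenvalues $\sigma_1=1+(K-1)\rho$, once, and $1-\rho$, with multiplicity $K-1$. The vector $f$ has squared inner product $K\rho/\sigma_1$ with the first normalized principal component, and it is orthogonal to the others. Hence
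\[
\lim_{N\to\infty}\{1-\E R(\mu_\lambda)\}=\frac{K\rho^2}{\sigma_1}\bigl(1-\E[Z^2\mid Z^2+w\chi^2_{K-1}\le a]\bigr).
\]
Here $Z$ and $\chi^2_{K-1}$ are independent, the threshold $a$ gives acceptance probability $p_a$, and
\[
w=\frac{1-\rho}{1-\rho+u_K}\cdot\frac{\sigma_1+u_K}{\sigma_1}=\frac{1-\rho}{1-\rho+u_K}+O(1/K).
\]
As $K\to\infty$, we have $K\rho^2/\sigma_1\to\rho$, and $\chi^2_{K-1}$ has a Normal limit on the scale $\sqrt K$.

If $u_K/\sqrt K\to0$, then $w\sqrt K\to\infty$. The acceptance event then agrees, up to vanishing probability, with an event independent of $Z$, and the conditional mean tends to one. If $u_K/\sqrt K\to\infty$, then $w\sqrt K\to0$. The event then agrees with $\{Z^2\le q\}$ up to vanishing probability, and the conditional mean tends to $v$. \qed

\end{document}
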